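# Personalized Pricing from a Customer Ordering Alone: Optimal Revenue Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study personalized revenue management without a parametric demand model. Our one structural assumption is that some unknown linear score orders the customers, so that a higher score never lowers the expected revenue of any action. In pricing, demand may be any function that decreases in price and increases in the score. We give a polynomial-time algorithm that learns from $n$ customers and has a revenue gap of order $\min\{(K/n)^{1/3},\,n^{-1/4}\}$ for $K$ prices, up to logarithms and a polynomial in the number of features. The same bound holds for the average loss incurred while learning, so the regret on a price continuum is of order $n^{3/4}$. We prove that the dependence on $n$ and $K$ is optimal up to logarithms. The results need no smoothness, margin, coefficient bound or eigenvalue condition. When the ordering holds only approximately, the loss in true revenue grows at most linearly with the approximation error.

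## 1 Introduction

A seller who personalizes prices often has a firm qualitative belief about her customers: some are more willing to pay than others, and a weighted combination of their attributes says which. She rarely has grounds for a belief about the shape of demand. Purchase rates can drop at round prices, flatten in some segments and jump in others.

Chen, Owen, Pixton and Simchi-Levi [2022] asked how many transactions such a seller needs in order to approach the revenue of an oracle. They fit a logit model with a linear customer score and a separate effect for each price. With $d$ parameters and $n$ records, they bound the revenue gap by a multiple of $d\sqrt{\log(nd)/n}$. The multiplier grows exponentially with the size of the coefficients and also depends on the conditioning of the features. Their result for misspecified demand evaluates revenue inside the logit model, so it does not bound the revenue actually lost.

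This leaves a basic question. Does tractable personalization come from the logit formula, or only from the ordering of customers that the formula expresses? We show that the ordering is enough, and we determine what discarding the formula costs. Our contributions are as follows.

1. *Optimal Revenue Rates in Polynomial Time:* For any $K$ actions whose revenues increase in a common score, our algorithm has a revenue gap of $\tilde O(d^4(K/n)^{1/3})$. For pricing with any number of prices, the gap is also $\tilde O(d^3n^{-1/4})$. Both bounds hold for the policy learned from a randomized experiment and for the average customer served during adaptive learning. A lower bound matches them in $n$ and $K$.

2. *Segmentation by Attainable Revenue:* Estimating demand at each price and then maximizing can add up the errors of all $K$ estimates. We instead group customers by the revenue they are known to yield. The ordering implies that one action suffices to raise a group to its next revenue level, so the errors of the other actions do not accumulate.

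3. *Robustness:* We extend the guarantee to two further cases.

   (a) Arbitrary demand, where the true revenue gap increases by a multiple of the distance to the nearest ordered model.

   (b) Interactions between prices and features, where each price has its own score.

## 2 Literature Review

Semiparametric pricing relaxes the logit assumption but keeps a rigid relation between price and score. Shah et al. [2019] use multiplicative valuations, Fan et al. [2021] use additive valuations, and Choi et al. [2023] use proportional hazards. For additive valuations with arbitrary noise, Xu and Wang [2026] obtain the optimal $n^{2/3}$ regret in polynomial time when the features are well conditioned. In each of these models, one curve determines the demand of every customer. In ours, customers with different scores may have demand curves of unrelated shapes.

General contextual bandit methods can attain our exponents if computation is ignored. For example, one can apply exponential weighting [Auer et al., 2002] to step functions of linear scores. Faster reductions [Agarwal et al., 2014, Simchi-Levi and Xu, 2022] assume an oracle for policy optimization or regression, and both problems are nonconvex here. Ma and Cai [2026] study single-index rewards under density and nondegeneracy conditions, using rank correlation to estimate the index.

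For a single action, our assumption is the monotone single-index model. Balabdaoui et al. [2019] analyze its least squares estimator and note the difficulty of computing it. The efficient learners of Kalai [2004], Kalai and Sastry [2009] and Kakade et al. [2011] require a Lipschitz link and bounded coefficients. We need a classification subroutine free of these conditions, and we prove one from four known ideas:

- the Isotron iteration of Kalai and Sastry, viewed as regret minimization as in Hu et al. [2024];
- outlier removal [Blum et al., 1998, Dunagan and Vempala, 2004];
- building a classifier one region at a time [Blum et al., 1998, Diakonikolas et al., 2019];
- inferring labels from comparisons [Kane et al., 2017].

The main algorithm also uses action elimination [Even-Dar et al., 2006]. The lower bound perturbs a flat revenue curve, in the manner of Kleinberg and Leighton [2003].

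Section 3 gives the model and Section 4 the algorithm. Section 5 contains the upper and lower bounds, and Section 6 extends them. The appendices complete the proofs.

## 3 A General Model

Customers arrive independently. Each has a feature vector $z$ drawn from an unknown distribution $P$ on $\mathcal Z=\{-B,\dots,B\}^d$. Features stored with finite precision have this form after scaling, and $B$ enters our results only through $\log B$.

The seller sees $z$ and chooses an action $a$ from a set $\mathcal A$ of size $K$. She then receives a reward $Y\in[0,1]$ whose law depends only on $(z,a)$. Its mean is $f_z(a)$. The revenue gap of a possibly randomized policy $\pi$ is

$$\operatorname{Gap}(\pi)=\mathbb E\Big[\max_{a}f_z(a)-f_z(\pi(z))\Big].$$

The regret $\operatorname{Reg}_n$ is the sum, over $n$ customers, of the gap of the policy in force when each one arrives. Its expectation is the usual expected regret against the oracle.

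**Assumption 1 (Ordered Customers).** *There are a vector $\gamma\in\mathbb R^d$ and nondecreasing functions $F_a:\mathbb R\to[0,1]$ such that $f_z(a)=F_a(\langle\gamma,z\rangle)$ for all $a$ and $z$.*

The seller knows neither $\gamma$ nor the functions $F_a$. These functions may be discontinuous and may cross one another any number of times.

### 3.1 Customized Pricing Model

Here $\mathcal A\subseteq[0,1]$ is a set of prices and

$$f_z(p)=p\,D(p,\langle\gamma,z\rangle),\tag{1}$$

where the purchase probability $D$ is nonincreasing in its first argument and nondecreasing in its second. This holds whenever valuations increase stochastically with the score. It includes the logit pricing model of Chen et al. with monotone price effects. It also includes the additive, multiplicative and proportional hazards models.

### 3.2 Personalized Assortment Model

Here $\mathcal A$ is a list of candidate assortments. Take any random utility model in which features affect only the utility of not purchasing, and suppose that this utility decreases with the score. A higher score leaves the customer's favorite product unchanged and makes a purchase more likely. Hence Assumption 1 holds.

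## 4 Algorithm

Fix a confidence level $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$. Define

$$\Lambda=\log\frac{8ndB}{\delta},\qquad \Gamma=C_0d^6\Lambda^6,\qquad \epsilon=\Big(\frac{8\Gamma^2K}{n}\Big)^{1/3},\qquad \Delta_j=2^{-j-2},\qquad n_j=\Big\lceil\frac{n\epsilon}{8\Delta_j}\Big\rceil .$$

Let $J$ be the least $j\ge0$ with $\Delta_j\le\epsilon$.

At stage $j$, each customer has a *revenue level* $\ell_j(z)$ and an *incumbent action* $\pi_j(z)$. The incumbent should earn at least $\ell_j(z)$, and no action should earn more than $\ell_j(z)+4\Delta_j$. A *segment* is the set of customers at one level. Each action $a$ also has a set $W_{j,a}$ of customers for whom it remains active. The subroutine THRESHOLD, given below, estimates where the conditional mean of a label is positive.

**Algorithm 1: Revenue Level Refinement**

Start with $\ell_0\equiv0$, any $\pi_0$, and $W_{0,a}=\mathcal Z$. For $j=0,\dots,J-1$:

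1. *Experiment.* For each of the next $n_j$ customers, draw an action $a$ uniformly. If $z\in W_{j,a}$, offer $a$ and record $(z,a,Y)$. Otherwise offer $\pi_j(z)$.
2. *Classify.* For each segment $Q$, with level $\ell_Q$, put $c_k=\ell_Q+k\Delta_{j+1}$ for $k=-1,\dots,6$. For each $a$ and $k$, run THRESHOLD on this stage's records with action $a$ and $z\in Q$, using the labels $Y-c_k$. Let $H_{a,k}$ be its output intersected with $Q\cap W_{j,a}$.
3. *Select.* Serve $n_j$ further customers with $\pi_j$. For each segment and each $k=1,\dots,4$, let $a_k$ be an action for which $H_{a,k+2}$ contains the most of these customers.
4. *Update.* For $z\in Q$, find the largest $k\in\{1,\dots,4\}$ with $z\in H_{a_k,k}$. Set $\ell_{j+1}(z)=c_k$ and $\pi_{j+1}(z)=a_k$. If there is no such $k$, keep the old level and incumbent. Define the new active sets by $W_{j+1,a}\cap Q=H_{a,-1}$.

Serve the remaining customers with $\widehat\pi=\pi_J$, and return $\widehat\pi$.

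For $j<J$ we have $n_j\le n\epsilon/(4\Delta_j)$, and $\sum_{j<J}1/\Delta_j\le2/\epsilon$. The stages therefore use at most $n$ customers.

**Remark 4.1.** *The algorithm can also be run on $n$ historical records with uniformly random actions. Step 1 then discards records whose action is inactive, and Step 3 uses only features. The returned policy has the same distribution.*

THRESHOLD relies on a procedure that finds two groups of records, one with higher conditional means than the other. Put $\kappa=\lceil16d\Lambda\rceil$ and $x=(1,z)$. Write $M^+$ for the pseudoinverse of a matrix $M$.

**Algorithm 2: SPLIT**

Input: a set $S$ of $m$ records $(z_i,y_i)$ with $|y_i|\le2$.

1. Let $M=\sum x_ix_i^\top$, summed over the records not yet deleted. While some such record has $x_i^\top M^+x_i>\kappa/m$, delete it and update $M$. With the final $M$, define
$$E=\{z:\ x\in\operatorname{range}(M),\ x^\top M^+x\le\kappa/m\}.$$
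Let $I$ consist of all records of $S$ that lie in $E$, and let $N=|I|$.
2. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the affine functions of $z$. Set $w^0=0$. For $t=0,\dots,N-1$, let $\widehat y^{\,t}$ be the least squares fit to $y$ among nondecreasing functions of $w^t$, and set
$$\rho^t=\Pi(y-\widehat y^{\,t}),\qquad w^{t+1}=w^t+\rho^t.$$
3. Write $w^N/N=\sum_t\alpha_t\rho^t$ as a convex combination with at most $d+1$ terms. Let $\widehat y$ be the fit $\widehat y^{\,t}$ with the largest $\alpha_t$.
4. Return $(U,V)$. Here $U$ is the smallest set of the form $\{i\in I:\widehat y_i\ge v\}$ with at least $N/(64\kappa)$ records, and $V$ is the smallest such set of the form $\{i\in I:\widehat y_i\le v\}$.

Each $\rho^t$ is affine and sums to zero, so these vectors lie in a space of dimension at most $d$. Step 3 is therefore possible by Carathéodory's theorem. Each returned set is cut out of $S$ by a *region*, namely $E$ intersected with a halfspace.

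**Algorithm 3: THRESHOLD**

Start with the set $S$ of all input records. While $S$ is nonempty:

1. Compute $(U,V)=\operatorname{SPLIT}(S)$ and $(U',V')=\operatorname{SPLIT}(U)$.
2. If $\sum_{i\in V'}y_i\ge0$, mark the intersection of the regions of $U$ and $U'$ as positive, and remove $U'$ from $S$. Otherwise mark the region of $V$ as negative, and remove $V$ from $S$.

Return the set $H$ of feature vectors whose earliest marked region is positive.

The idea is that $V'$ lies below $U'$ and above $V$. A nonnegative average on $V'$ settles the sign of $U'$, and a negative average settles the sign of $V$.

Every step uses sorting, isotonic regression or rational linear algebra, and Appendix B bounds the number of rounds. Both learning and evaluating $\widehat\pi$ take time polynomial in $n$, $d$, $K$, $\Lambda$ and the bit length of the rewards.

## 5 Theory: Well-specified Model Setting

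### 5.1 Notation and Preliminaries

We write $C$ for universal constants, $x^\pm=\max(\pm x,0)$ for real $x$, and $\operatorname{avg}_U$ for an average over a set $U$ of records. Halfspaces may be open or closed, and they include the empty set and the whole space.

We use the following standard uniform law of large numbers [Bousquet et al., 2004]. Suppose that a class $\mathcal C$ picks out at most $e^v$ subsets of any $m$ points, where $v\ge1$, and let $|\psi|\le4$. For i.i.d. data and $t\ge1$, with probability at least $1-e^{-t}$,

$$\sup_{G\in\mathcal C}\Big|\sum_{i=1}^m\psi(z_i,y_i)\mathbf 1_G(z_i)-m\,\mathbb E[\psi\mathbf 1_G]\Big|\le C\sqrt{m(v+t)}.\tag{2}$$

### 5.2 Classification Error Bound

Algorithm 1 creates its own segments, and we have no control over the feature distribution within them. The subroutine must therefore work under every distribution.

**Proposition 5.1 (Classification Error).** *Let $(z_i,y_i)$, $i\le m\le n$, be i.i.d. from any distribution on $\mathcal Z\times[-2,2]$. Fix $g(z)=F(\langle\gamma,z\rangle)$ with $F:\mathbb R\to[-2,2]$ nondecreasing. With probability at least $1-e^{-3\Lambda}$, the output $H$ of THRESHOLD satisfies*

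$$\mathbb E[g^-\mathbf 1_H]+\mathbb E[g^+\mathbf 1_{H^c}]\le Cd^6\Lambda^6\Big(m^{-1/2}+\mathbb E\big|\mathbb E[y\mid z]-g(z)\big|\Big).$$

The proof, in Appendix B, rests on the following deterministic lemma, proved in Appendix A. Write $g_i=g(z_i)$ and $\theta=1/(128\kappa)$.

**Lemma 5.2 (Comparison).** *Run SPLIT on $m\le n$ records. Suppose that $\nu\ge\sqrt m$ and that $|\sum_{i\in I,\,z_i\in G}(y_i-g_i)|\le\nu$ for every halfspace $G$. Then $|U|,|V|\ge\theta m$, and some number $c$ satisfies*

$$\operatorname{avg}_U(c-g)^+\le\frac\beta m,\qquad \operatorname{avg}_V(g-c)^+\le\frac\beta m,\qquad\text{where }\beta=3072\,d\kappa^{3/2}\nu .$$

### 5.3 Revenue Bound

Our main result bounds the gap of the final policy and the cost of learning it.

**Theorem 5.3 (Revenue Convergence Rate).** *Under Assumption 1, for every distribution $P$, with probability at least $1-\delta$,*

$$\max\Big\{\operatorname{Gap}(\widehat\pi),\ \frac{\operatorname{Reg}_n}{n}\Big\}\le Cd^4\Lambda^6\Big(\frac Kn\Big)^{1/3}.$$

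We arrange the proof so that it also covers misspecification. Fix any ordered model $g_a(z)=F_a(\langle\gamma,z\rangle)$ with values in $[0,1]$, and put

$$g^*=\max_ag_a,\qquad \eta(Q)=\mathbb E\Big[\mathbf 1_Q\max_a|f_z(a)-g_a(z)|\Big],\qquad \eta=\eta(\mathcal Z).$$

Under Assumption 1 we take $g_a(z)=f_z(a)$, so that $\eta=0$. For a segment $Q$ of stage $j$, define

$$e_Q=\Gamma\Big(\sqrt{KP(Q)/n_j}+K/n_j+\eta(Q)\Big),\qquad \mathcal E=2\epsilon+\Gamma\eta .$$

Finally, let $b_j=\ell_j+4\Delta_j$. By Step 4, $\ell_j(z)$ is a multiple of $\Delta_j$ and never decreases with $j$. The quantity $b_j(z)$ starts at $1$ and never increases. In particular, stage $j$ has at most $1/\Delta_j$ segments.

We use three lemmas, proved in Appendix C. The first collects the statistical errors.

**Lemma 5.4 (Accuracy).** *At every stage $j<J$, $\sum_Qe_Q\le\mathcal E$. With probability at least $1-\delta$, every set $H_{a,k}$ computed by Algorithm 1 satisfies*

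$$\mathbb E[(c_k-g_a)^+\mathbf 1_{H_{a,k}}]+\mathbb E[(g_a-c_k)^+\mathbf 1_{(Q\cap W_{j,a})\setminus H_{a,k}}]\le e_Q,\tag{3}$$

*and its frequency in Step 3 is within $e_Q$ of its probability.*

We work on this event from now on. The next lemma controls wrong eliminations, even when the affected action differs from segment to segment.

**Lemma 5.5 (Elimination).** *For a segment $Q$ of stage $j$, let*

$$\zeta_Q=\max_aP\big(z\in Q\setminus W_{j,a},\ g_a(z)\ge\ell_Q\big).$$

*Then $\Delta_j\sum_Q\zeta_Q\le8j\mathcal E$.*

The third lemma is where the common ordering enters. It says that one selected action covers almost every customer for whom some action does sufficiently well.

**Lemma 5.6 (Coverage).** *For a segment $Q$ of stage $j<J$ and $k\in\{1,\dots,4\}$,*

$$P\big(z\in Q\setminus H_{a_k,k},\ g^*(z)>c_k+3\Delta_{j+1}\big)\le2\zeta_Q+\frac{4e_Q}{\Delta_{j+1}}.$$

*Proof of Theorem 5.3.* If $J=0$, then $\epsilon\ge1/4$ and the bound is trivial. Assume $J\ge1$.

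First consider how far the incumbent can fall below its level. A customer's level changes only on one of four sets in her segment. By (3), each stage adds at most $4\mathcal E$ to the expected shortfall, so

$$\mathbb E(\ell_j-g_{\pi_j})^+\le4j\mathcal E.\tag{4}$$

Next consider how far the oracle can exceed $b_j$. Put $h=\Delta_{j+1}$. Since $0\le b_j-b_{j+1}\le4h$,

$$(g^*-b_{j+1})^+\le(g^*-b_j)^++4h\,\mathbf 1\{b_{j+1}<b_j,\ g^*>b_{j+1}\}.$$

If $b_{j+1}(z)<b_j(z)$, then $\ell_{j+1}(z)=c_{k-1}$ for some $k\in\{1,\dots,4\}$. In that case $z\notin H_{a_k,k}$ and $b_{j+1}(z)=c_k+3h$. Lemmas 5.5 and 5.6 thus bound the expectation of the last term by

$$16h\sum_Q\Big(2\zeta_Q+\frac{4e_Q}h\Big)\le(128j+64)\mathcal E .$$

Summing over stages gives

$$\mathbb E(g^*-b_j)^+\le64j^2\mathcal E.\tag{5}$$

Together, (4) and (5) yield

$$\mathbb E[g^*-g_{\pi_j}]\le4\Delta_j+68j^2\mathcal E.\tag{6}$$

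It remains to bound the cost of experiments. For every action $a$,

$$g^*-g_a\le(g^*-b_j)^++9h+(\ell_j-h-g_a)^+ .$$

By (3) with $k=-1$, the last term integrates to at most $\mathcal E$ over $W_{j+1,a}$. Using (5) and shifting the index, we obtain

$$\mathbb E[(g^*-g_a)\mathbf 1_{W_{j,a}}]\le9\Delta_j+68j^2\mathcal E.\tag{7}$$

This also holds for $j=0$, because $9\Delta_0>1$.

By (6) and (7), a customer in stage $j$ costs at most $13\Delta_j+136J^2\mathcal E$ under the model $g$. Replacing $g$ by $f$ changes any gap by at most $2\eta$. Since $n_j\Delta_j\le n\epsilon/4$, $\Delta_J\le\epsilon$ and $J\le\Lambda$, we conclude that

$$\max\{\operatorname{Gap}(\widehat\pi),\ \operatorname{Reg}_n/n\}\le C\Lambda^2(\epsilon+\Gamma\eta).\tag{8}$$

Setting $\eta=0$ proves the theorem. □

For pricing, the dependence on the number of prices can be removed.

**Corollary 5.7 (Arbitrary Price Sets).** *In model (1), let $\mathcal A$ be a finite set or a closed interval. Divide $[0,1]$ into $k=\lceil n^{1/4}/d^3\rceil$ equal bins, each closed on the left. Run Algorithm 1 on the lowest available price of each bin. With probability at least $1-\delta$, both $\operatorname{Gap}(\widehat\pi)$ and $\operatorname{Reg}_n/n$ are at most $Cd^3\Lambda^6n^{-1/4}$.*

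*Proof.* Lowering a price within its bin does not reduce demand, so it loses at most $1/k$ in revenue. If $n^{1/4}\ge d^3$, add this loss to the bound of Theorem 5.3. Otherwise the claim is trivial. □

### 5.4 Lower Bound

Neither more computation nor a different experiment improves these rates. The proof is in Appendix D.

**Theorem 5.8.** *Let $\mathcal A=\{1/K,2/K,\dots,1\}$ with $K\ge2$, and let $d=1$ and $B\ge5n^{1/3}$. For every algorithm, adaptive or not, the worst-case values of $\mathbb E\operatorname{Gap}(\widehat\pi)$ and of $\mathbb E\operatorname{Reg}_n/n$ over model (1) are each at least*

$$\frac1{150}\min\Big\{\Big(\frac Kn\Big)^{1/3},\ n^{-1/4}\Big\}.$$

*This remains true when $\gamma$ and $P$ are known.*

Thus, for fixed $d$ and $B$ polynomial in $n$, the minimax regret is $\tilde\Theta(\min\{K^{1/3}n^{2/3},n^{3/4}\})$, and it is attained in polynomial time.

**Remark 5.9.** *Monotonicity in the score matters for computation. Take $z$ uniform on $\{0,1\}^d$ and $\gamma\in\{0,1\}^d$. Let demand be $1/2$ at price $1/2$. At price $1$, let it be $3/8$ when $\langle\gamma,z\rangle$ is odd and $1/8$ when it is even. Such transactions can be simulated from parity examples with noise rate $1/4$. A policy with gap below $1/32$ predicts the parity with error below $1/4$. An efficient algorithm for non-monotone single-index demand would therefore learn parities with noise.*

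## 6 Extensions of Theory

### 6.1 Misspecified Model Setting

Now let the revenue function be arbitrary. Define

$$\eta^*=\inf\ \mathbb E\max_a\big|f_z(a)-F_a(\langle\gamma,z\rangle)\big|,$$

where the infimum is over all ordered models.

**Theorem 6.1.** *For every $f$ and $P$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max\Big\{\operatorname{Gap}(\widehat\pi),\ \frac{\operatorname{Reg}_n}{n}\Big\}\le Cd^4\Lambda^6\Big(\frac Kn\Big)^{1/3}+Cd^6\Lambda^8\eta^* .$$

*Proof.* Apply (8) to an ordered model with $\eta\le\eta^*+\epsilon/\Gamma$. □

The algorithm need not know $\eta^*$. Both the policy and the oracle are evaluated under the true demand.

### 6.2 Interactions between Actions and Features

Chen et al. found interactions between prices and features useful in their airline data. With such interactions, different prices may order the customers differently. To allow this, change Step 4 so that it uses the largest $k\in\{1,\dots,4\}$ with $z\in H_{a,k}$ for *some* action $a$, and makes that action the incumbent. Also replace $\Gamma$ by $K\Gamma$ in the definition of $\epsilon$.

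**Theorem 6.2.** *Suppose $f_z(a)=F_a(\langle\gamma_a,z\rangle)$, with a separate vector $\gamma_a$ and nondecreasing function $F_a$ for each action. With probability at least $1-\delta$, the modified algorithm has gap and average regret at most $Cd^4\Lambda^6Kn^{-1/3}$.*

*Proof.* Lemmas 5.4 and 5.5 treat one action at a time. They remain valid, now with $\mathcal E=2\epsilon/K$. Put $h=\Delta_{j+1}$. By (3) and a union bound over actions, the customers in $Q$ with $g^*>c_k+3h$ who lie in no set $H_{a,k}$ have probability at most $K(\zeta_Q+e_Q/h)$. This replaces Lemma 5.6. Levels now change on at most $4K$ sets per segment. Hence (4)–(7) hold with $K\mathcal E=2\epsilon$ in place of $\mathcal E$. The final bound is $C\Lambda^2\epsilon$, where $\epsilon=2K\Gamma^{2/3}n^{-1/3}$. □

## 7 Extensions and Future Work

An ordering of customers by an unknown linear score is enough for efficient personalization, and the resulting rates are optimal in the numbers of transactions and prices. The guarantee concerns the average customer. Unlike in the logit model, this cannot be avoided, because a customer whose score exceeds all those observed may have an entirely new demand curve.

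Several questions remain. We have not shown that the powers of $d$ are optimal, and the constants are too large for direct practical use. The dependence on $K$ in Theorem 6.2 may also be improvable. Finally, it would be useful to allow inventory constraints and arrival distributions that change over time.

## A Proof of Lemma 5.2

**Step 1: At least half the records remain.** The leverage $\tau_i=x_i^\top M^+x_i$ of an undeleted record is at most one. Hence nothing is deleted when $m\le\kappa$. Suppose $m>\kappa$.

Consider the lattice of integer points in the span of the undeleted vectors $x_i$. Write those vectors in a basis of this lattice, and let $\Phi$ be the determinant of the sum of their outer products. Then $\Phi$ is a positive integer that does not depend on the basis. The product of the nonzero eigenvalues of $M$ equals $\Phi$ times the Gram determinant of the basis, which is at least one. So initially

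$$\log\Phi\le(d+1)\log\big(m(d+1)B^2\big)\le4d\Lambda\le\kappa/4 .$$

Deleting a record with $\tau_i<1$ preserves the span and multiplies $\Phi$ by $1-\tau_i\le e^{-\kappa/m}$. Deleting a record with $\tau_i=1$ lowers the dimension by one. In that case, extend a basis of the smaller lattice to a basis of the larger. The old value of $\Phi$ is the new value times the square of the deleted vector's last coordinate. That coordinate is a nonzero integer, so $\Phi$ does not increase.

There are therefore at most $m/4+d+1\le m/2$ deletions. All undeleted records lie in $E$, so $N\ge m/2$. With $s=N/(64\kappa)$, this gives $|U|,|V|\ge s\ge\theta m$. The definition of $E$ and the Cauchy–Schwarz inequality also give, for every affine function $u$,

$$\max_{i\in I}u_i^2\le\frac\kappa N\sum_{i\in I}u_i^2.\tag{9}$$

If the true score is constant on $I$, so is $g$, and we take $c$ to be that value of $g$. Otherwise, let $u$ be the true score, shifted and scaled by a positive factor to have mean $0$ and variance $1$ on $I$. By (9), $|u_i|\le\sqrt\kappa$.

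**Step 2: The average residual is small.** The fit $\widehat y^{\,t}$ is the projection of $y$ onto a convex cone that contains $w^t$. Hence $\langle w^t,\rho^t\rangle=\langle w^t,y-\widehat y^{\,t}\rangle\le0$, and $\|\rho^t\|_2^2\le\|y\|_2^2\le4N$. It follows that $\|w^N\|_2^2\le4N^2$, and therefore

$$\sum_t\alpha_t\langle\rho^t,u\rangle=\frac{\langle w^N,u\rangle}{N}\le2\sqrt N.\tag{10}$$

**Step 3: The residual controls ranking errors.** Fix an iterate $t$. For $\sigma\in\mathbb R$, let $T_\sigma=\{i\in I:u_i>\sigma\}$. Define $\phi_\sigma\in[0,1]^I$ by assigning total mass $|T_\sigma|$ to the largest entries of $\widehat y^{\,t}$, sharing equally among ties. Put

$$D_t(\sigma)=\langle g,\mathbf 1_{T_\sigma}-\phi_\sigma\rangle .$$

Since $g$ is nondecreasing in $u$, some $c$ satisfies $g\ge c$ on $T_\sigma$ and $g\le c$ elsewhere. For this $c$,

$$D_t(\sigma)=\sum_i\phi_{\sigma,i}(c-g_i)^++\sum_i(1-\phi_{\sigma,i})(g_i-c)^+\ge0.\tag{11}$$

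An isotonic fit equals the average label on each of its level sets. Thus

$$\langle\widehat y^{\,t},\mathbf 1_{T_\sigma}\rangle\le\langle\widehat y^{\,t},\phi_\sigma\rangle=\langle y,\phi_\sigma\rangle.$$

The set $T_\sigma$ is cut out by a halfspace, and $\phi_\sigma$ is a convex combination of two halfspace indicators. The hypothesis on $\nu$ gives

$$\langle y-\widehat y^{\,t},\mathbf 1_{T_\sigma}\rangle\ge\langle y,\mathbf 1_{T_\sigma}-\phi_\sigma\rangle\ge D_t(\sigma)-2\nu .$$

Integrate over $\sigma\in[-\sqrt\kappa,\sqrt\kappa]$. The residual sums to zero and $u$ is affine, so

$$\langle\rho^t,u\rangle\ge\int D_t-4\sqrt\kappa\,\nu .$$

By (10), $\sum_t\alpha_t\int D_t\le6\sqrt\kappa\,\nu$. Every term is nonnegative, and the chosen iterate has $\alpha_t\ge1/(2d)$. For that iterate,

$$\int D_t\le12d\sqrt\kappa\,\nu.\tag{12}$$

**Step 4: Some interior cut is accurate.** Let $\sigma_-$ and $\sigma_+$ be the $\lceil2s\rceil$-th smallest and largest entries of $u$. Fewer than $4s$ entries lie outside $[\sigma_-,\sigma_+]$. Hence

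$$1\le\operatorname{avg}_I(u-\sigma_-)^2\le\big((\sigma_+-\sigma_-)^+\big)^2+\frac{4s}{N}\cdot4\kappa .$$

The last term equals $1/4$, so $\sigma_+-\sigma_->1/2$. By (12), some $\sigma\in[\sigma_-,\sigma_+)$ has $D_t(\sigma)\le24d\sqrt\kappa\,\nu$. For this $\sigma$, both $T_\sigma$ and its complement contain at least $2s$ records.

Removing the lowest level set from $U$ leaves fewer than $s$ records, while $\phi_\sigma$ has mass at least $2s$. Therefore $\phi_\sigma\ge s/|U|$ throughout $U$. Symmetrically, $1-\phi_\sigma\ge s/|V|$ throughout $V$. By (11), both averages in the lemma are at most

$$\frac{D_t(\sigma)}s\le\frac{24d\sqrt\kappa\,\nu}{\theta m}=\frac\beta m. \qquad\square$$

## B Proof of Proposition 5.1

Each round removes at least a fraction $\theta^2$ of the remaining records. There are thus at most $R=1+\theta^{-2}\log m=O(d^2\Lambda^3)$ rounds.

The set $E$ is defined by two quadratic inequalities, one of which expresses the range condition. Each marked region is therefore defined by at most six. Let $\mathcal C$ be the class of sets described by decision lists with at most $R+1$ rules, each a conjunction of at most six quadratic inequalities. This class contains the output $H$ and all halfspaces. It also picks out every set $V'$ and every intersection of a trimmed set $I$ with a halfspace.

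Quadratic inequalities have VC dimension $O(d^2)$. By Sauer's lemma, $\mathcal C$ picks out at most $\exp(Cd^4\Lambda^4)$ subsets of $m$ points. Apply (2) with $\psi=y-g$ and with $\psi=g$. With probability at least $1-e^{-3\Lambda}$, both deviations are at most $Cd^2\Lambda^2\sqrt m$. All the sums of $y-g$ that we need are then at most

$$\nu=Cd^2\Lambda^2\sqrt m+m\,\mathbb E\big|\mathbb E[y\mid z]-g\big|$$

in absolute value.

Consider a round with $q=|S|$. Let $c$ and $c'$ be the numbers that Lemma 5.2 gives for the first and second calls to SPLIT. Note that $|V'|\ge\theta|U|\ge\theta^2q$ and $\nu/\theta\le\beta$.

If $\sum_{V'}y_i\ge0$, then

$$c'\ge\operatorname{avg}_{V'}g-\frac\beta{|U|}\ge-\frac{\nu}{|V'|}-\frac\beta{|U|}\ge-\frac{2\beta}{|U|}.$$

Consequently, $\operatorname{avg}_{U'}g^-\le3\beta/|U|\le3\beta/(\theta q)$.

If $\sum_{V'}y_i<0$, then, because $V'\subseteq U$,

$$c\le\operatorname{avg}_{V'}g+\frac{|U|}{|V'|}\cdot\frac\beta q\le\frac{\nu}{\theta^2q}+\frac\beta{\theta q}\le\frac{2\beta}{\theta q}.$$

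Consequently, $\operatorname{avg}_Vg^+\le3\beta/(\theta q)$.

In both cases, the records removed in the round have average loss at most $3\beta/(\theta q)$. Summing over rounds and comparing with the harmonic series,

$$\sum_{z_i\in H}g_i^-+\sum_{z_i\notin H}g_i^+\le\frac{3\beta}\theta(1+\log m)\le C(d\Lambda)^{7/2}\nu .$$

The loss function is $g\,(\mathbf 1_{\{g>0\}}-\mathbf 1_H)$, and both sets belong to $\mathcal C$. Its expectation thus exceeds its sample average by at most $Cd^2\Lambda^2/\sqrt m$. Substituting $\nu$ completes the proof. □

## C Proofs of the Lemmas Used in Theorem 5.3

*Proof of Lemma 5.4.* Stage $j$ has at most $1/\Delta_j$ segments, and $n_j\Delta_j\ge\Gamma^2K/\epsilon^2$. By the Cauchy–Schwarz inequality,

$$\sum_Qe_Q\le\Gamma\Big(\sqrt{\frac K{n_j\Delta_j}}+\frac K{n_j\Delta_j}+\eta\Big)\le2\epsilon+\Gamma\eta .$$

Condition on the earlier stages. Fix $Q$, $a$ and $k$, and put $W=Q\cap W_{j,a}$. The number $m$ of records given to THRESHOLD is binomial with mean $\mu=n_jP(W)/K$. Given $m$, they are i.i.d. with feature distribution $P(\cdot\mid W)$. Since $c_k\in[-1/8,1]$, both the labels and $g_a-c_k$ lie in $[-2,2]$.

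If $\mu<24\Lambda$, the left side of (3) is at most $2P(W)\le48K\Lambda/n_j\le e_Q$. Otherwise, the Chernoff bound gives $m\ge\mu/2$ with probability at least $1-e^{-3\Lambda}$. Apply Proposition 5.1 with $g=g_a-c_k$ and multiply by $P(W)$. This proves (3) when $C_0$ is large enough.

The customers of Step 3 are independent of $H_{a,k}\subseteq Q$. By Bernstein's inequality, with probability at least $1-e^{-3\Lambda}$, the frequency error is at most

$$C\Big(\sqrt{P(Q)\Lambda/n_j}+\Lambda/n_j\Big)\le e_Q.$$

When $J\ge1$ we have $K\le n$, so there are at most $16K/\epsilon\le16n^2$ calls to THRESHOLD. The total failure probability is at most $48n^2e^{-3\Lambda}\le\delta$. □

*Proof of Lemma 5.5.* Suppose that $z\in Q\setminus W_{j,a}$ and $g_a(z)\ge\ell_Q$. Then $a$ became inactive for $z$ at some stage $i<j$, when $z$ was in a segment $Q'$ with $\ell_{Q'}\le\ell_Q$. The elimination threshold at that time was $\ell_{Q'}-\Delta_{i+1}$, and $g_a(z)$ exceeds it by at least $\Delta_{i+1}$. By (3), such customers of $Q'$ have probability at most $2e_{Q'}/\Delta_i$, whatever the action $a$. Hence

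$$\zeta_Q\le\sum_{i<j}\ \sum_{\substack{Q'\text{ of stage }i\\ Q'\cap Q\ne\emptyset}}\frac{2e_{Q'}}{\Delta_i}.$$

At stage $j$, the customers of $Q'$ have levels that are multiples of $\Delta_j$ in $[\ell_{Q'},\ell_{Q'}+4\Delta_i)$. So $Q'$ meets at most $4\Delta_i/\Delta_j$ segments of stage $j$. Summing over $Q$ gives

$$\Delta_j\sum_Q\zeta_Q\le8\sum_{i<j}\sum_{Q'}e_{Q'}\le8j\mathcal E. \qquad\square$$

*Proof of Lemma 5.6.* Put $h=\Delta_{j+1}$ and $r=e_Q/h$, and define

$$G=\{z\in Q:g^*(z)>c_k+3h\},\qquad G'=\{z\in Q:g_{a_k}(z)>c_k+h\}.$$

All sets of the form $\{z\in Q:g_a(z)>c\}$ are upper sets for the same score, so any two are nested. In particular, $G=\{z\in Q:g_{a^*}(z)>c_k+3h\}$ for a single action $a^*$.

Action $a^*$ is inactive on a part of $G$ with probability at most $\zeta_Q$. On $G$, the function $g_{a^*}$ exceeds $c_{k+2}$ by more than $h$. Thus (3) gives

$$P(H_{a^*,k+2})\ge P(G)-\zeta_Q-r .$$

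Selection by empirical frequency loses at most $2e_Q\le r$, so

$$P(H_{a_k,k+2})\ge P(G)-\zeta_Q-2r .$$

On $Q\setminus G'$, the function $g_{a_k}$ lies at least $h$ below $c_{k+2}$. By (3), $P(H_{a_k,k+2}\setminus G')\le r$. Therefore $P(G')\ge P(G)-\zeta_Q-3r$. Because $G$ and $G'$ are nested, this comparison of sizes implies

$$P(G\setminus G')\le\zeta_Q+3r .$$

Finally, (3) at level $c_k$ gives $P(G'\setminus H_{a_k,k})\le\zeta_Q+r$. Adding the last two bounds proves the lemma. □

## D Proof of Theorem 5.8

Define

$$k=\min\{\lfloor K/2\rfloor,\lfloor n^{1/4}\rfloor\},\qquad m=\lceil4(n/k)^{1/3}\rceil,\qquad \xi=\frac1{8m},\qquad h=\frac{\lfloor K/(2k)\rfloor}{K}.$$

Since $n\ge k^4$, we have $m\ge4k$ and so $h\ge1/(4k)\ge8\xi$. The prices $p_i=1-(k-i)h$, for $i=0,\dots,k$, lie in $\mathcal A\cap[1/2,1]$. They divide $(0,1]$ into bins $(p_{i-1},p_i]$, where $p_{-1}=0$.

Let $z$ be uniform on $\{1,\dots,m\}$, let $\gamma=1$, and put $v_z=1/8+z\xi$. Give each type $z$ an independent, uniformly random bin $i_z$. For $p$ in bin $i$, set

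$$D(p,z)=\frac{v_z-\xi\,\mathbf 1\{i\ne i_z\}}{p_i}\in\Big[\frac18,\frac12\Big].$$

Demand is nondecreasing in $z$ because $v_z=v_{z+1}-\xi$. It is nonincreasing in price because $v_z/p_{i+1}\le(v_z-\xi)/p_i$, which is equivalent to $\xi p_{i+1}\le v_zh$. So every such instance belongs to model (1). The optimal revenue from type $z$ is $v_z$, and any price outside bin $i_z$ loses at least $\xi$.

Fix a type $z$ and the bins of all other types. Let $\mathbb P_i$ be the law of the whole interaction when $i_z=i$. Let $\mathbb P_\circ$ be its law when type $z$ has no favored bin. Let $N_i$ count the type-$z$ customers who are offered a price in bin $i$.

Only those customers distinguish $\mathbb P_\circ$ from $\mathbb P_i$. Each contributes a Kullback–Leibler divergence of at most $(2\xi)^2/(\tfrac18\cdot\tfrac78)\le37\xi^2$. Since $\sum_i\mathbb E_\circ N_i=n/m$, the chain rule gives

$$\frac1{k+1}\sum_i\operatorname{KL}(\mathbb P_\circ\,\|\,\mathbb P_i)\le\frac{37\xi^2n}{mk}=\frac{296\,\xi^3n}{k}\le\frac{296}{32^3}<0.01 .$$

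By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.1$. The returned policy therefore chooses bin $i_z$ for type $z$ with probability at most $1/(k+1)+0.1\le0.6$.

Average over $z$ and over instances. Since $m\le5(n/k)^{1/3}$ and $k\ge\min\{K,n^{1/4}\}/3$,

$$\mathbb E\operatorname{Gap}(\widehat\pi)\ge0.4\,\xi\ge\frac1{100}\Big(\frac kn\Big)^{1/3}\ge\frac1{150}\min\Big\{\Big(\frac Kn\Big)^{1/3},\ n^{-1/4}\Big\}.$$

For regret, apply this bound to the algorithm that returns the policy used at a uniformly random time. Its expected gap is $\mathbb E\operatorname{Reg}_n/n$. □
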